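\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ud}{\,\mathrm{d}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\gap}{gap}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{A square-root convergence guarantee for DPOT without regularity of the optimal transport map}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
The DPOT method of Li, Wang and Wang learns an optimal transport map by minimizing a transport cost plus a Wasserstein penalty. Its error bound, of order $\sqrt\epsilon$ in the optimality gap $\epsilon$, requires an unknown optimal map to be regular. Without regularity, the best available bound is of order $\epsilon^{1/4}$. We prove that every $L$-Lipschitz map with gap $\epsilon\le1$ is within $O(\epsilon+\sqrt{L\epsilon})$ of the optimal map. The target is any distribution with finite second moment, and the source may be Gaussian or bounded above and below on a convex body. The bound is sharp in both $L$ and $\epsilon$, and it can fail on a non-convex domain. For sources on convex bodies we also determine, for each target and up to one logarithm, the largest error compatible with a given gap.

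\section{Introduction}

Neural networks are widely used to approximate optimal transport (OT) maps from unpaired samples. Training returns a map and a value of the loss, and one would like to deduce from these how far the map is from the true one. The difficulty is that OT maps can be discontinuous, and their regularity is rarely known in advance.

Given distributions $\mu,\nu$ on $\R^n$, the quadratic Monge problem asks for the map $\bar T$ minimizing
\[
I(T)=\frac12\int|x-T(x)|^2\ud\mu(x)
\]
subject to $T_\sharp\mu=\nu$. Building on the DeepParticle method \cite{WXZ}, Li, Wang and Wang \cite{LWW} replace it by the unconstrained minimization of
\begin{equation}\label{loss}
P(T)=\lambda I(T)^{1/2}+W_2(T_\sharp\mu,\nu),\qquad 0<\lambda<1.
\end{equation}
We study how the optimality gap $\epsilon=P(T)-\min P$ controls $\|T-\bar T\|_{L^2(\mu)}$. Three lines of earlier work bear on this question.

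\noindent\textsl{Estimates for regular OT maps.}
If $\bar T$ is the Lipschitz gradient of a convex function on $\R^n$, the error is at most of the order of the square root of the excess cost. This argument of Ambrosio appears in Gigli \cite{Gigli} and was extended to plans by Li and Nochetto \cite{LN}. See \cite{HR} for a dual version and \cite{GMT} for other costs.

\noindent\textsl{Estimates without regularity.}
For a bounded source density and compact supports, M\'erigot \cite[Theorem 3.4]{Mer} bounds the error by the fourth root of the excess cost. Ford \cite{Ford}, Ruan \cite{Ruan}, and S.~Wang and X.~Wang \cite{WW1} treat rougher sources, inexact marginals and unbounded targets. These bounds are sharp in the worst case over a class of problems. When the competitor is itself an OT map to a nearby bounded target, the sharp exponent in $W_2$ is $1/3$ for uniform sources on convex bodies \cite{OAI} and for log-concave sources \cite{WW2}. None of these bounds takes advantage of smoothness of the competitor.

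\noindent\textsl{Error bounds for learned maps.}
The duality-gap estimate of Fan et al.\ \cite{Fan} imposes conditions on a learned dual potential. The main estimate for DPOT \cite[Theorem 3.6]{LWW} is
\begin{equation}\label{old}
\|T-\bar T\|_{L^2(\mu)}\le C(\sqrt{\epsilon_1}+\sqrt{\epsilon_2}),
\end{equation}
where $\epsilon_1,\epsilon_2$ are parts of $\epsilon$ recalled in \eqref{split}. It assumes that $\mu$ and $T_\sharp\mu$ have H\"older densities, bounded above and below, on uniformly convex $C^2$ supports, and that the support of $T_\sharp\mu$ contains that of $\nu$. Its proof relies on uniform regularity of the OT map from $\mu$ to $T_\sharp\mu$, which smoothness of $T$ alone does not provide.
\medskip

\textbf{In this paper,} we show that the square-root rate needs no regularity of any OT map or potential. Regularity of the learned map is enough.

First, Theorem \ref{thm:main} gives $\|T-\bar T\|_{L^2(\mu)}\lesssim\epsilon_1+\sqrt{L\epsilon}$ for every $L$-Lipschitz map $T$ and every target with finite second moment. The map need not be monotone, injective or a gradient, and for a standard network $L$ can be bounded from the weights. This improves on $\epsilon^{1/4}$ whenever $L\ll\epsilon^{-1/2}$. The general form of the theorem covers all square-integrable maps and contains \eqref{old}.

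Second, Theorem \ref{thm:two} identifies the rate for each individual target. For sources on convex bodies, the largest error at gap $\epsilon$ equals, up to a logarithm, a $K$-functional measuring how well $\bar T$ is approximated by Lipschitz maps. The known exponents $1/2$ and $1/4$ are two instances.

Third, we show by examples that the factor $\sqrt{L\epsilon}$ is optimal, that convexity of the source cannot be dropped, and that the logarithm cannot be removed entirely.

The main step is a good-$\lambda$ inequality in the sense of Burkholder and Gundy \cite{BG}, proved on sections of the Brenier potential. Covering by sections comes from the Monge--Amp\`ere theory of Caffarelli and Guti\'errez \cite{CG}. We have no control on the Monge--Amp\`ere measure, so we select sections by their shrunken copies, as is done for caps of convex bodies in \cite{BL}.
\medskip

Section \ref{sec:pre} collects background. Section \ref{sec:main} contains the error bounds, Section \ref{sec:ex} the examples, and Section \ref{sec:end} the remaining questions. The covering argument is carried out in Appendix \ref{app}.

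\paragraph{General notations}
Throughout, $\mu$ and $\nu$ have finite second moments and $\mu$ is absolutely continuous. We write $\|\cdot\|$ for the $L^2(\mu)$ norm and $|\cdot|$ for both the Euclidean norm and Lebesgue outer measure. Balls are open. As in \cite{LWW}, $W_2^2$ is the optimal cost for $\frac12|x-y|^2$, and we set $W=W_2(\mu,\nu)$. Lipschitz maps are extended to $\R^n$ by Kirszbraun's theorem. The symbols $\lesssim$ and $\asymp$ hide constants depending only on $\mu$, $\lambda$ and an upper bound for $W$.

\section{Preliminaries}\label{sec:pre}

Let $\Gamma(\mu,\nu)$ be the set of couplings of $\mu$ and $\nu$. By Brenier's theorem \cite[Theorem 9.4]{Vil}, the optimal coupling is unique and equals $\bar\gamma=(\mathrm{Id},\bar T)_\sharp\mu$, where $\bar T=\nabla\psi$ for a lower semicontinuous convex function $\psi:\R^n\to\R\cup\{+\infty\}$. Define
\[
G(x,y)=\psi(x)+\psi^*(y)-x\cdot y\in[0,+\infty].
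\]
This function is lower semicontinuous and convex in $x$, and $G(x,\nabla\psi(x))=0$. The last identity and affine lower bounds on $\psi,\psi^*$ give $\psi\in L^1(\mu)$ and $\psi^*\in L^1(\nu)$. Hence, for $\gamma\in\Gamma(\mu,\nu)$,
\begin{equation}\label{gap}
\gap(\gamma):=\frac12\int|x-y|^2\ud\gamma-W^2=\int x\cdot(\bar T(x)-y)\ud\gamma=\int G\ud\gamma .
\end{equation}
We measure the distance from a plan to a map by
\[
d_\gamma(S)=\Big(\int|y-S(x)|^2\ud\gamma(x,y)\Big)^{1/2}.
\]
The regularity of a map is measured by a variant of Peetre's $K$-functional,
\begin{equation}\label{K}
\K(T,\delta)=\inf_{S\text{ Lipschitz}}\big(\|T-S\|^2+\delta\Lip(S)\big)^{1/2}.
\end{equation}
Note that $\K(T,a\delta)\le\max(1,\sqrt a)\,\K(T,\delta)$ for $a>0$.

\section{Error analysis of DPOT}\label{sec:main}

We pass from the loss to a nearly optimal plan in Section \ref{sec:obj}, prove the two theorems in Section \ref{sec:conv}, and treat the empirical loss in Section \ref{sec:disc}.

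\subsection{The learning objective and its gap}\label{sec:obj}

The minimum of \eqref{loss} is $P(\bar T)=\lambda W$. Indeed, as observed in \cite{LWW}, the gap $\epsilon=P(T)-\lambda W$ of a map $T\in L^2(\mu)$ is the sum of the non-negative terms
\begin{equation}\label{split}
\begin{aligned}
\epsilon_1&=(1-\lambda)W_2(T_\sharp\mu,\nu),\\
\epsilon_2&=\lambda\big(I(T)^{1/2}-W_2(\mu,T_\sharp\mu)\big),\\
\epsilon_3&=\lambda\big(W_2(\mu,T_\sharp\mu)+W_2(T_\sharp\mu,\nu)-W\big).
\end{aligned}
\end{equation}
We also put
\[
\delta(T)=\Big(W+\frac{\epsilon_2+\epsilon_3}{\lambda}\Big)^2-W^2 .
\]
Since $\epsilon_3\le2\lambda\epsilon_1/(1-\lambda)$, we have $\delta(T)\lesssim\epsilon_1+\epsilon_2$ when $\epsilon\le1$. The following gluing step is standard; compare \cite[Lemma 8]{WW1}.

\begin{lemma}\label{lem:glue}
For every $T\in L^2(\mu)$ there is $\gamma\in\Gamma(\mu,\nu)$ with $d_\gamma(T)=\sqrt2\,\epsilon_1/(1-\lambda)$ and $\gap(\gamma)\le\delta(T)$.
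\end{lemma}
\begin{proof}
Take $X\sim\mu$ and $Y\sim\nu$ such that $(T(X),Y)$ is an optimal coupling, and let $\gamma$ be the law of $(X,Y)$. The first claim is immediate. By Minkowski's inequality,
\[
\big(\tfrac12\E|X-Y|^2\big)^{1/2}\le I(T)^{1/2}+W_2(T_\sharp\mu,\nu)=W+(\epsilon_2+\epsilon_3)/\lambda. \qedhere
\]
\end{proof}

\subsection{Convergence bound}\label{sec:conv}

Our only assumption concerns the source.

\begin{assumption}\label{ass}
There are constants $M\ge1$, $\kappa\ge2$ and a lower semicontinuous convex function $V:\R^n\to[0,+\infty]$ with $\min V=0$ such that
\[
M^{-1}e^{-V}\le\frac{\mathrm d\mu}{\mathrm dx}\le Me^{-V}.
\]
For each integer $j\ge1$, the interior $\Omega_j$ of $\{V\le j\}$ has diameter $D_j\in(0,\infty)$ and contains a ball of radius $D_j/\kappa$.
\end{assumption}

This holds for densities bounded above and below on a convex body, for compactly supported log-concave densities, and for non-degenerate Gaussians. It also holds whenever $D^2V$ lies between two positive multiples of the identity on $\R^n$.

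The next proposition is the core of the paper. Its first part says that a Lipschitz map which fits one nearly optimal plan also fits the optimal one. The proof is in Appendix \ref{app}.

\begin{proposition}\label{prop:core}
Let $\gamma\in\Gamma(\mu,\nu)$ and let $S$ be $L$-Lipschitz.
\begin{itemize}
\item[(i)] Under Assumption \ref{ass}, there is $C=C(n,M,\kappa)$ such that
\[
\|S-\bar T\|^2\le C\big(d_\gamma(S)^2+L\gap(\gamma)\big).
\]
\item[(ii)] Suppose that the support of $\mu$ is a convex body on which its density lies between two positive constants. There is $C=C(\mu)$ such that, for every $\delta>0$ with $\delta\ge\gap(\gamma)$,
\[
d_\gamma(S)^2\le C\big(\|S-\bar T\|^2+L\delta\big)\log^2\big(e+\sqrt{L/\delta}\big).
\]
\end{itemize}
\end{proposition}

\subsubsection{Quantitative bound}

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, there is $C=C(n,M,\kappa)$ such that, for every target $\nu$ with finite second moment and every $T\in L^2(\mu)$,
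\begin{equation}\label{main}
\|T-\bar T\|\le C\Big(\frac{\epsilon_1}{1-\lambda}+\K\big(T,\delta(T)\big)\Big).
\end{equation}
In particular, if $T$ is $L$-Lipschitz and $\epsilon\le1$, then
\begin{equation}\label{mainlip}
\|T-\bar T\|\lesssim\epsilon_1+\sqrt{L(\epsilon_2+\epsilon_3)}\lesssim\epsilon_1+\sqrt L\,(\sqrt{\epsilon_1}+\sqrt{\epsilon_2}).
\end{equation}
\end{theorem}
\begin{proof}
Take $\gamma$ from Lemma \ref{lem:glue}. For any Lipschitz $S$ we have $d_\gamma(S)\le d_\gamma(T)+\|T-S\|$. Proposition \ref{prop:core}(i) therefore gives
\[
\|T-\bar T\|\le\|T-S\|+C\Big(d_\gamma(T)+\|T-S\|+\sqrt{\Lip(S)\,\delta(T)}\Big).
\]
Taking the infimum over $S$ proves \eqref{main}. The choice $S=T$ proves \eqref{mainlip}.
\end{proof}

\begin{remark}
In \cite{LWW} the hypotheses on $T_\sharp\mu$ are used to make the OT map $S$ from $\mu$ to $T_\sharp\mu$ uniformly Lipschitz, with $\|T-S\|^2\le C\epsilon_2$ \cite[Lemma 3.3]{LWW}. Inserting this $S$ in \eqref{K} turns \eqref{main} into \eqref{old}. The inclusion of supports is not needed.
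\end{remark}

\begin{remark}
Estimate \eqref{mainlip} applies to a given network at a positive gap, even when $\nu$ is discrete or singular. For a fixed $\bar T$ that is not Lipschitz, $L$ must grow as $\epsilon\to0$. The next theorem describes this limit.
\end{remark}

\subsubsection{Two-sided bound for each target}

The largest error compatible with a gap $\epsilon$ is
\[
\mathcal E(\epsilon)=\sup\{\|T-\bar T\|:\ P(T)-\lambda W\le\epsilon\}.
\]

\begin{theorem}\label{thm:two}
Let $\nu\ne\mu$ and $0<\epsilon\le1$. Then
\begin{equation}\label{lower}
\mathcal E(\epsilon)\ge(2n)^{-1/2}\,\K(\bar T,W\epsilon).
\end{equation}
If $\mu$ is as in Proposition \ref{prop:core}(ii), then also
\begin{equation}\label{upper}
\mathcal E(\epsilon)\lesssim\epsilon+\K(\bar T,\epsilon)\log(e/\epsilon).
\end{equation}
\end{theorem}
\begin{proof}
We begin with \eqref{upper}. Let $T$ have gap at most $\epsilon$. Lemma \ref{lem:glue} gives $\gamma$ with $d_\gamma(T)\lesssim\epsilon$ and $\gap(\gamma)\lesssim\epsilon$. By comparison with $S=0$, the infimum defining $\K(\bar T,\epsilon)$ may be restricted to maps with $\epsilon\Lip(S)\le\|\bar T\|^2\lesssim1$. For such $S$, apply Proposition \ref{prop:core}(ii) with $\delta\asymp\epsilon$. The logarithm there is $\lesssim\log(e/\epsilon)$, and \eqref{upper} follows from
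\[
\|T-\bar T\|\le d_\gamma(T)+d_\gamma(S)+\|S-\bar T\|.
\]

For \eqref{lower}, put
\[
\delta=W\epsilon,\qquad\omega=\sup\{d_\gamma(\bar T):\gamma\in\Gamma(\mu,\nu),\ \gap(\gamma)\le\delta\}<\infty,\qquad L=\omega^2/\delta .
\]
We first check that $\omega\le\mathcal E(\epsilon)$. Let $\gap(\gamma)\le\delta$ and $0<\eta\le\epsilon/4$. Partition a set of full $\mu$-measure into countably many Borel sets $H_i$ on which both $x$ and $\bar T(x)$ oscillate by at most $\eta$. By Brenier's theorem on each piece, there is a map $T$ pushing each $\mu|_{H_i}$ to $\gamma(H_i\times\cdot)$. Then $T_\sharp\mu=\nu$. Freezing $x$ and $\bar T(x)$ on each piece shows that
\[
\|T-\bar T\|\ge d_\gamma(\bar T)-2\eta,\qquad I(T)^{1/2}\le(W^2+\delta)^{1/2}+2\eta\le W+\epsilon .
\]
Letting $\eta\to0$ gives $\omega\le\mathcal E(\epsilon)$.

It remains to prove $\K(\bar T,\delta)^2\le2n\omega^2$. A plan with $\gap(\gamma)>\delta$ can be mixed with $\bar\gamma$, with weight $\delta/\gap(\gamma)$, to produce a plan of gap $\delta$. Hence
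\begin{equation}\label{mix}
d_\gamma(\bar T)^2\le\omega^2+L\gap(\gamma)\qquad\text{for all }\gamma\in\Gamma(\mu,\nu).
\end{equation}
For $\xi=(x,y)$ and $\xi'=(x',y')$, let $c(\xi,\xi')=(|y-y'|-L|x-x'|)_+^2$. Given $q\in\Gamma(\bar\gamma,\bar\gamma)$, symmetrize it and then replace $(\xi,\xi')$ by $(\xi,\xi)$ wherever $c=0$. The result, still denoted by $q$, is symmetric, has the same marginals and the same value of $\int c\ud q$, and satisfies
\[
c\le|y-y'|^2-L|x-x'||y-y'|\qquad q\text{-a.e.}
\]
By \eqref{gap} and symmetry, the law $\gamma$ of $(x,y')$ has $\gap(\gamma)=\frac12\int(x-x')\cdot(y-y')\ud q$. So \eqref{mix} yields
\[
\int c\ud q\le d_\gamma(\bar T)^2-2L\gap(\gamma)\le\omega^2 .
\]

The cost $-c$ is continuous and bounded below by $-2|y|^2-2|y'|^2$, so Kantorovich duality \cite[Theorem 5.10]{Vil} applies. For each $\eta>0$ it gives $f_1,f_2\in L^1(\bar\gamma)$ with $\int(f_1+f_2)\ud\bar\gamma\le\omega^2+\eta$ and $c(\xi,\xi')\le f_1(\xi)+f_2(\xi')$ for all $\xi,\xi'$ in a set of full measure. Let $f(x)=\frac12(f_1+f_2)(x,\bar T(x))$. On a set $H$ of full $\mu$-measure we then have $0\le f<\infty$ and
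\[
|\bar T(x)-\bar T(x')|\le L|x-x'|+\sqrt{f(x)}+\sqrt{f(x')}.
\]
As in McShane's extension formula, define
\[
S_i(z)=\inf_{x\in H}\big\{\bar T_i(x)+\sqrt{f(x)}+L|z-x|\big\},\qquad i=1,\dots,n.
\]
Then $|S_i-\bar T_i|\le\sqrt f$ on $H$, and each $S_i$ is finite and $L$-Lipschitz. Consequently
\[
\K(\bar T,\delta)^2\le\tfrac n2(\omega^2+\eta)+\sqrt n\,L\delta .
\]
Since $L\delta=\omega^2$, letting $\eta\to0$ completes the proof.
\end{proof}

\begin{remark}
Let $\mu$ be as in Proposition \ref{prop:core}(ii). If the $L^2(\mu)$ distance from $\bar T$ to the $L$-Lipschitz maps is of exact order $L^{-\beta}$ as $L\to\infty$, with $\beta>0$, then Theorem \ref{thm:two} gives
\[
\mathcal E(\epsilon)=\epsilon^{\beta/(2\beta+1)+o(1)} .
\]
For a bounded target, $\bar T$ is bounded and of bounded variation. Mollification at scale $h$ gives $\K(\bar T,\epsilon)^2=O(h+\epsilon/h)$, which recovers the rate $\epsilon^{1/4}$ of \cite{Mer} up to the logarithm.
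\end{remark}

\subsection{Discrete loss}\label{sec:disc}

Let $\mu_N,\nu_N$ be the empirical measures of points $x_1,\dots,x_N$ and $y_1,\dots,y_N$. The empirical gap
\[
\hat\epsilon=\lambda\Big(\frac1{2N}\sum_{i=1}^N|T(x_i)-x_i|^2\Big)^{1/2}+W_2(T_\sharp\mu_N,\nu_N)-\lambda W_2(\mu_N,\nu_N)
\]
is computed from two discrete OT problems. The following bound is deterministic, so $T$ may have been trained on the same points.

\begin{corollary}
Under Assumption \ref{ass}, let $T$ be $L$-Lipschitz and suppose that
\[
\epsilon_N:=\hat\epsilon+2(1+L)W_2(\mu,\mu_N)+2W_2(\nu,\nu_N)\le1 .
\]
Then $\|T-\bar T\|\lesssim\epsilon_N+\sqrt{L\epsilon_N}$.
\end{corollary}
\begin{proof}
Put $a=W_2(\mu,\mu_N)$ and $b=W_2(\nu,\nu_N)$. Passing to the empirical measures changes $I(T)^{1/2}$ by at most $(1+L)a$, the penalty by at most $La+b$, and $W$ by at most $a+b$. Thus $\epsilon\le\epsilon_N$, and \eqref{mainlip} applies.
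\end{proof}

\section{Analytical examples}\label{sec:ex}

In all three examples the supports are uniformly bounded, $W$ is bounded away from zero, and $T_\sharp\mu=\nu:=\bar T_\sharp\mu$. Hence $\epsilon_1=\epsilon_3=0$ and, by \eqref{gap},
\[
\epsilon\asymp\delta(T)=\int x\cdot(\bar T-T)\ud\mu=\int G(x,T(x))\ud\mu .
\]

\subsection{Mapping a cube onto a segment}

The first term of \eqref{main} is necessary, because $\|T-\bar T\|\ge\sqrt2\,W_2(T_\sharp\mu,\nu)$ for every $T$. We show that the term $\sqrt{L\epsilon}$ is necessary too.

Let $\mu$ be uniform on $[0,1]^n$, let $L\ge1$, and let $\bar T(x)=(2+\min(Lx_1,1))e_1$, which is the gradient of a convex function. The piecewise linear function through $(0,0)$, $(\frac13,1)$, $(\frac23,0)$, $(1,1)$ preserves Lebesgue measure on $[0,1]$. Let $\Phi$ be a rescaled copy of it on each of $k$ equal subintervals of $[0,1/L]$, and the identity on $[1/L,1]$.

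The map $T(x)=\bar T(\Phi(x_1),x_2,\dots,x_n)$ is $3L$-Lipschitz and pushes $\mu$ to $\nu$. Put $a=\int_0^{1/L}(t-\Phi(t))^2\ud t\asymp k^{-2}L^{-3}$. Then
\[
\delta(T)=L\int_0^{1/L}t\,(t-\Phi(t))\ud t=\frac{La}2,\qquad\|T-\bar T\|^2=L^2a .
\]
So $\epsilon\asymp(kL)^{-2}$ and $\|T-\bar T\|\asymp\sqrt{L\epsilon}$. As $k$ and $L$ vary, this shows that \eqref{mainlip} is sharp throughout the range $1\le L\lesssim\epsilon^{-1/2}$.

\subsection{Mapping an annular sector onto a half circle}

Estimate \eqref{mainlip} fails for the uniform distribution on a simply connected Lipschitz domain. We use a small rotation of the target, a familiar source of instability (see \cite{Let}).

Identify $\R^2$ with $\mathbb C$, and let $\mu$ be uniform on
\[
\Omega=\{re^{i\alpha}:1<r<2,\ -\pi/2<\alpha<5\pi/4\}.
\]
Let $\psi_0(x)=\max_{0\le\beta\le\pi}x\cdot e^{i\beta}$. For $-\pi/2<\alpha<3\pi/2$ we have $\nabla\psi_0(re^{i\alpha})=e^{i\beta(\alpha)}$, where $\beta(\alpha)$ is the point of $[0,\pi]$ nearest to $\alpha$. For $0<\eta<\pi/4$, set
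\[
\bar T(x)=e^{i\eta}\nabla\psi_0(e^{-i\eta}x),\qquad T(x)=e^{i\eta}\nabla\psi_0(x).
\]
The map $\bar T$ is the gradient of a convex function, and $T$ is Lipschitz on $\Omega$ uniformly in $\eta$. They have the same push-forward, because $\Omega\setminus e^{-i\eta}\Omega$ and $e^{-i\eta}\Omega\setminus\Omega$ have equal area and $\nabla\psi_0=-1$ a.e.\ on both.

On the sliver $-\pi/2<\alpha<-\pi/2+\eta$ we have $|T-\bar T|=2$ and $x\cdot(\bar T-T)\le4\eta$. Elsewhere, either $T=\bar T$ or the angle between $x$ and $T(x)$ is at most $\eta$, so that $x\cdot(\bar T-T)\le\eta^2$. Therefore $\epsilon\lesssim\eta^2$ and
\[
\|T-\bar T\|\gtrsim\sqrt\eta\gtrsim\epsilon^{1/4}.
\]

\subsection{A cyclic shift along the edge of a square}\label{sec:log}

The logarithm in \eqref{upper} cannot be replaced by $o(\sqrt{\log(1/\epsilon)})$. The underlying phenomenon was pointed out by Drori \cite{Drori}: a smooth convex function on a convex domain may violate inequalities that hold on the whole space.

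Let $\mu$ be uniform on $[0,1]^2$. For $0<\eta<1/4$, define on the square
\[
\psi(x)=\tfrac12x_2^2-\eta^2(x_2+\eta^2)\log(x_1+\eta).
\]
Its Hessian has determinant $\eta^2x_2/(x_1+\eta)^2\ge0$ and trace in $[1,3]$. Thus $\bar T=\nabla\psi$ is a $3$-Lipschitz OT map, and $\K(\bar T,\epsilon)\le\sqrt{3\epsilon}$ for all $\epsilon$.

Let $\Phi(t)=t-\eta\bmod1$. Put $T(x)=\bar T(\Phi(x_1),x_2)$ if $x_2<\eta^2$, and $T(x)=\bar T(x)$ otherwise. On the strip $x_2<\eta^2$, with $q=(x_1+\eta)/(\Phi(x_1)+\eta)$,
\[
G(x,T(x))=\eta^2(x_2+\eta^2)(q-1-\log q),\qquad|T(x)-\bar T(x)|\ge\eta^2|\log q| .
\]
For $x_1>\eta$ we have $q-1-\log q\le\eta^2/(2x_1^2)$. For $x_1<\eta$ we have $\eta\le q\le2\eta$. Integration gives
\[
\delta(T)\lesssim\eta^7\log(1/\eta),\qquad\|T-\bar T\|^2\gtrsim\eta^7\log^2(1/\eta).
\]
Hence $\mathcal E(\epsilon)\gtrsim\K(\bar T,\epsilon)\sqrt{\log(1/\epsilon)}$ for small $\eta$ and some $\epsilon\asymp\eta^7\log(1/\eta)$.

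\section{Conclusion and future work}\label{sec:end}

The DPOT gap and the Lipschitz constant of the learned map together certify a square-root error bound for every target. For sources on convex bodies, the rate for a fixed target is determined by the Lipschitz approximability of its OT map. We have not found the optimal power of the logarithm in \eqref{upper}, which lies between $1/2$ and $1$ by Section \ref{sec:log}. The constants produced by the covering argument grow at least exponentially with $n$, and it would be useful to reduce them. Our results do not address whether training reaches a small gap.

\appendix
\section{Supplementary results and proofs}\label{app}

Dilating the target by $1/L$ divides $S$, $\psi$, $d_\gamma(S)$ and $\gap(\gamma)$ by $L$, and the case $L=0$ follows by a limit. So we assume that $S$ is $1$-Lipschitz. Put $u=\nabla\psi-S$, defined where $\psi$ is differentiable. The domain of $\psi$ is convex and has full $\mu$-measure, so $\psi$ is finite and continuous on every $\Omega_j$.

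In Sections \ref{app:cover} and \ref{app:local}, $\Omega$ is one of the sets $\Omega_j$, $D$ is its diameter, and $B(o,r)\subset\Omega$ is a fixed ball with $r=D/\kappa$. The \emph{density} of a set $H$ in a set $Q$ is $|H\cap Q|/|Q|$. Constants $C_n$ depend only on $n$.

\subsection{Covering by sections}\label{app:cover}

For a non-empty open convex set $Q\subset\Omega$ with barycenter $b$, and for $0<\theta<1$, let
\[
Q^\theta=\theta b+(1-\theta)Q .
\]
Then $Q^\theta\subset Q$ and $|Q\setminus Q^\theta|\le n\theta|Q|$.

\begin{lemma}\label{lem:transfer}
Suppose that $G(\cdot,y)\le h$ on $Q$, and that $G(w,p)\le h'$ for some $w\in Q^\theta$. Then
\[
G(\cdot,p)\le(n+1)(h+h')/\theta\quad\text{on }Q.
\]
If $Q$ contains a ball of radius $a$, then also $|p-y|\le(n+1)(h+h')/(2a\theta)$.
\end{lemma}
\begin{proof}
The function $\ell=G(\cdot,p)-G(\cdot,y)+h$ is affine with gradient $y-p$. It satisfies $\ell\ge G(\cdot,p)\ge0$ on $Q$, and so $\theta\ell(b)\le\ell(w)\le h+h'$. The classical Minkowski--Radon inclusion $b-\frac1n(Q-b)\subset\overline Q$ gives $\sup_Q\ell\le(n+1)\ell(b)$. Both claims follow.
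\end{proof}

A \emph{section} of height $h>0$ and radius $\rho>0$ is a set
\[
Q(x,y;h,\rho)=\{z\in\Omega:\ G(z,y)<h,\ |z-x|<\rho\},
\]
where $x\in\Omega$ and $G(x,y)\le h/2$. It is open and convex, and it contains $x$. For $\tau\ge1$, its enlargement is $Q^{[\tau]}=Q(x,y;\tau h,\tau\rho)$. The homothety with center $x$ and ratio $1/(2\tau)$ maps $Q^{[\tau]}$ into $Q$, so
\begin{equation}\label{doubling}
|Q^{[\tau]}|\le(2\tau)^n|Q| .
\end{equation}
A family of sections is \emph{coherent} if its radii are bounded and either $h$ or $h/\rho$ is the same for all its members.

\begin{lemma}\label{lem:cover}
Let $H\subset\Omega$ be measurable, $0<\beta<1$ and $\tau=8n(n+1)/\beta$. Let $\mathcal F$ be a coherent family of sections in each of which $H$ has density at least $\beta$. There is a countable subfamily $(Q_i)$ with
\[
\sum_i|Q_i|\le\frac2\beta|H|,\qquad\bigcup\mathcal F\subset\bigcup_iQ_i^{[\tau]} .
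\]
In particular, $|\bigcup\mathcal F|\le C_n\beta^{-n-1}|H|$.
\end{lemma}
\begin{proof}
Take $\theta=\beta/(2n)$, so that $|H\cap Q^\theta|\ge\beta|Q|/2$ for $Q\in\mathcal F$. Sort $\mathcal F$ into dyadic classes of decreasing radius. From each class in turn, select a maximal subfamily whose sets $Q^\theta$ are disjoint from each other and from those already selected. These sets are open, so the selected family is countable. Their disjointness gives the bound on $\sum|Q_i|$.

Let $Q\in\mathcal F$ have height $h$ and radius $\rho$. By maximality, $Q^\theta$ meets a selected $Q_i=Q(x_i,y_i;h_i,\rho_i)$ with $\rho\le2\rho_i$. By coherence, $h\le2h_i$. Lemma \ref{lem:transfer} gives $G(\cdot,y_i)\le3(n+1)h_i/\theta<\tau h_i$ on $Q$. Also $|z-x_i|<2\rho+\rho_i\le5\rho_i$ for $z\in Q$. Thus $Q\subset Q_i^{[\tau]}$. The last claim follows from \eqref{doubling}.
\end{proof}

\subsection{Estimates on one convex set}\label{app:local}

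Fix a scale $s>0$, and define the open set
\[
E=\{w\in\R^n:\text{ no }p\text{ satisfies both }|p-S(w)|\le s\text{ and }G(w,p)\le s^2\}.
\]
For $w\notin E$, we call such a $p$ a \emph{slope} at $w$. If $w\in\Omega$, $z\in\Omega\setminus E$ and $|z-w|\le s$, then
\begin{equation}\label{star}
\psi(z)\le\psi(w)+S(w)\cdot(z-w)+3s^2 .
\end{equation}
Indeed, a slope $p$ at $z$ satisfies $\psi(z)\le\psi(w)+p\cdot(z-w)+s^2$ and $|p-S(w)|\le2s$.

If $D\ge2s$, put $\sigma=s/D$ and, for $w\in\Omega$,
\[
B_w=(1-\sigma)w+\sigma B(o,r/2).
\]
This is a ball of radius $s/(2\kappa)$ contained in $\Omega\cap B(w,s)$. Let $\Sigma_\Omega$ be the open set of those $w\in\Omega$ for which \eqref{star} fails at some $z\in B_w$. If $D<2s$, put $\Sigma_\Omega=\emptyset$.

\begin{lemma}\label{lem:sigma}
We have $|\Sigma_\Omega|\le8^n|E\cap\Omega|$. If $\Sigma_\Omega\ne\emptyset$, then $|E\cap\Omega|\ge(\sigma/(4\kappa))^n|\Omega|$.
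\end{lemma}
\begin{proof}
Let $w\in\Sigma_\Omega$. The set of $b\in B(o,r)$ for which \eqref{star} holds at $z=(1-\sigma)w+\sigma b$ is convex and misses a point of $B(o,r/2)$. By separation, it misses a ball of radius $r/4$ inside $B(o,r)$. For every $b$ in this ball, $(1-\sigma)w+\sigma b\in E\cap\Omega$. Since $|\Omega|\le\kappa^n|B(o,r)|$, this proves the second claim. Integrating in $w$ and using Fubini's theorem gives $4^{-n}|\Sigma_\Omega|\le(1-\sigma)^{-n}|E\cap\Omega|$, which proves the first.
\end{proof}

Now let $0<\theta\le1/(4(n+1))$, and write
\[
m=(n+1)\kappa s/\theta,\qquad Q^\circ=Q^\theta\setminus(E\cup\Sigma_\Omega).
\]

\begin{lemma}\label{lem:osc}
Let $0<t\le1$, and let $Q\subset\Omega$ be non-empty, open and convex, with $G(\cdot,y)\le6ts^2$ on $Q$.
\begin{itemize}
\item[(a)] For $w,w'\in Q^\circ$, we have $|S(w)-S(w')|\le20m$.
\item[(b)] If $Q$ contains a ball of radius $ts/(2\kappa)$, then $|\nabla\psi-y|\le6m$ at the differentiability points in $Q^\theta$. If in addition $t=1$, then $|S-y|\le8m$ on $Q^\circ$.
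\end{itemize}
\end{lemma}
\begin{proof}
For (b), apply Lemma \ref{lem:transfer}, first with $p=\nabla\psi(w)$ and $h'=0$, and then with a slope $p$ at $w$ and $h'=s^2$.

Part (a) is clear if $D<2s$, since $S$ is $1$-Lipschitz. Otherwise let $p,p'$ be slopes at $w,w'$. Lemma \ref{lem:transfer} gives $G(w,p')\le7(n+1)s^2/\theta$. For $z\in B_w$, compare \eqref{star} with the inequality $\psi(z)\ge\psi(w)+p'\cdot(z-w)-G(w,p')$ to get
\[
(p'-p)\cdot(z-w)\le G(w,p')+4s^2\le9(n+1)s^2/\theta .
\]
Divide by $\sigma=s/(\kappa r)$, and repeat the argument with $w$ and $w'$ exchanged. For all $b,b'\in B(o,r/2)$, this gives
\[
(p'-p)\cdot(b-w)\le9mr,\qquad(p-p')\cdot(b'-w')\le9mr .
\]
Moreover,
\[
(p'-p)\cdot(w'-w)=G(w,p')+G(w',p)-G(w,p)-G(w',p')\ge-2s^2\ge-mr .
\]
Together these inequalities give $(p'-p)\cdot(b-b')\le19mr$. Hence $|p-p'|\le19m$, and (a) follows.
\end{proof}

Fix an auxiliary radius $R>0$, on which no constant will depend. At a differentiability point $x\in\Omega$, define
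\[
Q_t^\Omega(x)=Q\big(x,\nabla\psi(x);6ts^2,tR\big),\qquad0<t\le1 .
\]
These sections form a coherent family. Call $Q_t^\Omega(x)$ \emph{thick} if it contains a ball of radius $ts/(2\kappa)$. Since $G(x,\nabla\psi(x))=0$, a homothety about $x$ shows that thickness persists when $t$ decreases. Put
\[
F=\{|u|>32m\},\qquad F'=\{|u|>64m\}.
\]
Let $A_\Omega$ be the set of $x\in F'\cap\Omega$ having a thick section $Q_t^\Omega(x)$ such that either $t=1$ or $F$ has density less than $1/2$ in it.

\begin{lemma}\label{lem:local}
We have $|A_\Omega|\le C_n\big(\theta|F\cap\Omega|+\theta^{-n-1}|E\cap\Omega|\big)$.
\end{lemma}
\begin{proof}
Let $U$ be the union of all sections $Q_t^\Omega(x)$ in which $E\cup\Sigma_\Omega$ has density at least $\theta$. Lemmas \ref{lem:cover} and \ref{lem:sigma} give $|U|\le C_n\theta^{-n-1}|E\cap\Omega|$.

Fix $x\in A_\Omega\setminus U$, and let $Q=Q_t^\Omega(x)$ be thick. Then
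\[
|Q\setminus Q^\circ|\le(n+1)\theta|Q|\le|Q|/4,
\]
and by Lemma \ref{lem:osc} the oscillation of $u$ on $Q^\circ$ is at most $32m$. If $F$ has density less than $1/2$ in $Q$, then $|u|\le32m$ at some point of $Q^\circ$. In that case $Q^\circ\cap F'=\emptyset$, and so
\begin{equation}\label{sparse}
|F'\cap Q|\le(n+1)\theta|Q| .
\end{equation}

If $t=1$, Lemma \ref{lem:osc}(b) gives $|u|\le14m$ on $Q^\circ$, so $F$ has density at most $1/4$ in $Q$. Thus, in both cases of the definition of $A_\Omega$, there is a thick section $Q_{t_0}^\Omega(x)$ in which $F$ has density less than $1/2$. On the other hand, $F$ has density $1$ in $Q_t^\Omega(x)$ for small $t$. This is because $|u(x)|>64m$ and $\nabla\psi$ is continuous on the set where it exists \cite[Theorem 25.5]{Roc}.

Let $\tau=16n(n+1)$. Let $Q_x$ be the first of the sections $Q^\Omega_{t_0\tau^{-k}}(x)$, $k\ge1$, in which $F$ has density at least $1/2$. Its predecessor is $Q_x^{[\tau]}$, which therefore satisfies \eqref{sparse}. Apply Lemma \ref{lem:cover} to the family $(Q_x)$, with $H=F\cap\Omega$ and $\beta=1/2$. Using \eqref{doubling}, we obtain
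\[
|A_\Omega\setminus U|\le\sum_i|F'\cap Q_i^{[\tau]}|\le(n+1)\theta(2\tau)^n\sum_i|Q_i|\le C_n\theta|F\cap\Omega| .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:core}(i)}

Constants $C$ now depend only on $n$, $M$ and $\kappa$. Glue $\gamma$ and $\bar\gamma$ along $\nu$ to obtain random variables with
\begin{equation}\label{triple}
X\sim\mu,\qquad Y=\nabla\psi(X),\qquad(X',Y)\sim\gamma .
\end{equation}
Let $Z=\max\{|Y-S(X')|,\,G(X',Y)^{1/2}\}$. When $Z\le s$, the vector $Y$ is a slope at $X'$. Hence $\mu(E)\le\PP(Z>s)$. We will find $\theta=\theta(n,M,\kappa)$ such that, for every $s>0$,
\begin{equation}\label{good}
\mu(F')\le\tfrac18\mu(F)+C\,\PP(Z>s).
\end{equation}

Let $J(x)=\min\{j:x\in\Omega_j\}$. For $\mu$-a.e.\ $x$ it is finite and $J-1\le V\le J$. So, for measurable $H$,
\begin{equation}\label{layers}
\mu(H\cap\{J=j\})\le Ce^{-j}|H\cap\Omega_j|,\qquad\sum_{j\ge1}e^{-j}|H\cap\Omega_j|\le C\mu(H).
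\end{equation}
A homothety about a minimum point of $V$ gives
\begin{equation}\label{growth}
D_j\le(j/i)D_i,\qquad|\Omega_j|\le(j/i)^n|\Omega_i|\qquad(i\le j).
\end{equation}

Consider the event
\[
\mathcal G=\{X\in F',\ Z\le s,\ |X-X'|<R-s\}.
\]
In estimating its probability we may assume that it is not null. On $\mathcal G$ we have $64m<|Y-S(X)|\le s+|X-X'|$, so $|X-X'|>2s$. Hence there is a least index $j_0$ with $D_{j_0}\ge2s$, and on $\mathcal G$
\[
j':=\max\{J(X'),j_0\}\le\max\{J(X),J(X')\}.
\]

\medskip
\noindent\textsl{Step 1: the part of $\mathcal G$ where $X'\in\Sigma_{\Omega_{j'}}$ has probability at most $C\mu(E)$.}
The contribution of $J(X')\ge j_0$ is at most $C\sum_je^{-j}|\Sigma_{\Omega_j}|\le C\mu(E)$, by Lemma \ref{lem:sigma} and \eqref{layers}.

If the case $J(X')<j_0$ occurs, then $j_0\ge2$ and $\Sigma_{\Omega_{j_0}}\ne\emptyset$. By \eqref{growth}, $D_{j_0}\le2D_{j_0-1}<4s$. So $\sigma>1/4$ in $\Omega_{j_0}$, and Lemma \ref{lem:sigma} gives $|\Omega_{j_0}|\le C|E\cap\Omega_{j_0}|$. This case also forces $J(X)\ge j_0$, and
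\[
\PP(J(X)\ge j_0)\le C\sum_{j\ge j_0}e^{-j}(j/j_0)^n|\Omega_{j_0}|\le Ce^{-j_0}|\Omega_{j_0}|\le C\mu(E).
\]

\medskip
\noindent\textsl{Step 2: thick sections.}
Let $\mathcal G'$ be the rest of $\mathcal G$. On $\mathcal G'$, form the ball $B_{X'}$ in $\Omega_{j'}$. For $z\in B_{X'}$ we have $|z-X|<R$ and, by \eqref{star},
\[
G(z,Y)=G(X',Y)+\psi(z)-\psi(X')-Y\cdot(z-X')\le5s^2 .
\]
Thus, for every $l\ge\max\{J(X),J(X')\}$, the section $Q_1^{\Omega_l}(X)$ is thick and contains $X'$.

For an integer $k\ge1$, let
\[
\mathcal A_k=\bigcup_{j\ge1}\{J(X)=j,\ X\in A_{\Omega_{j+k}}\},
\]
where each $A_\Omega$ is replaced by a measurable hull. Lemma \ref{lem:local} and \eqref{layers} give
\begin{equation}\label{Ak}
\PP(\mathcal A_k)\le Ce^{k}\big(\theta\mu(F)+\theta^{-n-1}\mu(E)\big).
\end{equation}
Fix an integer $k_0\ge1$. The part of $\mathcal G'$ where $J(X')\le J(X)+k_0$ is contained in $\mathcal A_{k_0}$.

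\medskip
\noindent\textsl{Step 3: the case where $X'$ lies far out in the tail.}
Consider the part of $\mathcal G'\setminus\mathcal A_1$ where $J(X)=j$ and $J(X')=j+k$, with $k>k_0$. Put
\[
\hat Q=Q_1^{\Omega_{j+k}}(X),\qquad Q=Q_{1/k}^{\Omega_{j+1}}(X).
\]
By convexity of $V$ and of $G(\cdot,Y)$, we have $X+\frac1k(\hat Q-X)\subset Q\subset\hat Q$. So $Q$ is thick and $|Q|\ge k^{-n}|\hat Q|$. Since $X\notin A_{\Omega_{j+1}}$, the set $F$ has density at least $1/2$ in $Q$. Hence $F\cap\Omega_{j+1}$ has density at least $\frac12k^{-n}$ in $\hat Q$.

By Lemma \ref{lem:cover}, the union of all sections $Q_1^{\Omega_{j+k}}(x)$ with this last property has measure at most $C_nk^{n(n+1)}|F\cap\Omega_{j+1}|$. This deterministic set contains $X'$, and $J(X')=j+k$. By \eqref{layers}, the total probability of these cases is at most
\[
C\sum_{k>k_0}\sum_{j\ge1}e^{-j-k}k^{n(n+1)}|F\cap\Omega_{j+1}|\le C\mu(F)\sum_{k>k_0}k^{n(n+1)}e^{-k}.
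\]

\medskip
\noindent\textsl{Step 4: conclusion.}
We have $\mu(F')\le\PP(\mathcal G)+\PP(Z>s)+\PP(|X-X'|\ge R-s)$. The sets $E$, $F$, $F'$ do not depend on $R$. Collecting Steps 1--3 and letting $R\to\infty$, we get
\[
\mu(F')\le C\Big(e^{k_0}\theta+\sum_{k>k_0}k^{n(n+1)}e^{-k}\Big)\mu(F)+Ce^{k_0}\theta^{-n-1}\PP(Z>s).
\]
Choosing first $k_0$ large and then $\theta$ small proves \eqref{good}.

With $\Lambda=32(n+1)\kappa/\theta$, we have $F=\{|u|>\Lambda s\}$ and $F'=\{|u|>2\Lambda s\}$. Integrating \eqref{good} against $2s\ud s$ gives
\[
\frac{\|u\|^2}{4\Lambda^2}\le\frac{\|u\|^2}{8\Lambda^2}+C\,\E Z^2 .
\]
Here $\|u\|<\infty$ because $\mu$ and $\nu$ have finite second moments, and $\E Z^2\le d_\gamma(S)^2+\gap(\gamma)$ by \eqref{gap}. This proves (i). \qed

\subsection{Proof of Proposition \ref{prop:core}(ii)}

Let $\Omega$ be the interior of the support of $\mu$, on which $\mu$ is comparable to Lebesgue measure. Constants now depend only on $\mu$. Keep the variables \eqref{triple}, but set
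\[
Z=\max\{|u(X)|,\,G(X',Y)^{1/2}\},\qquad\phi(s)=s\log(e+D/s).
\]
When $Z\le s$, the vector $Y$ is a slope at $X$, so again $\mu(E)\le\PP(Z>s)$. We claim that
\begin{equation}\label{tail}
\PP\big(|Y-S(X')|>C\phi(s)\big)\le C\,\PP(Z>s)\qquad\text{for all }s>0.
\end{equation}
For $s>D/2$, this follows from $|Y-S(X')|\le Z+D$.

For $s\le D/2$, take $\theta=2^{-n-2}/(n+1)$. Let $U$ be the union of all sections of height $6s^2$ and radius at most $D$ in which $E\cup\Sigma_\Omega$ has density at least $\theta$. By Lemmas \ref{lem:cover} and \ref{lem:sigma}, outside an event of probability at most $C\,\PP(Z>s)$ we have
\[
Z\le s,\qquad X\in\Omega\setminus\Sigma_\Omega,\qquad X'\in\Omega\setminus U .
\]
In that case consider the nested sections $Q_k=Q(X',Y;6s^2,2^{-k}D)$, $k\ge0$. By \eqref{star}, $G(\cdot,Y)\le4s^2$ on $B_X$, so $B_X\subset Q_0$. A homothety about $X'$ gives $|Q_k|\le2^n|Q_{k+1}|$. Since $X'\notin U$, we have $|Q_k\setminus Q_k^\circ|\le2^{-n-2}|Q_k|$. Hence there are points $w_k\in Q_k^\circ\cap Q_{k+1}^\circ$. Lemma \ref{lem:osc} and the Lipschitz bound give
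\[
|Y-S(w_0)|\le8m,\qquad|S(w_k)-S(w_{k+1})|\le20m,\qquad|S(w_k)-S(X')|\le2^{-k}D .
\]
Stopping at $k=\lceil\log_2(D/s)\rceil$ proves \eqref{tail}.

The function $\phi$ is an increasing bijection of $(0,\infty)$, and we set $\phi(0)=0$. So \eqref{tail} yields $d_\gamma(S)^2\le C\,\E\phi(Z)^2$. Finally,
\[
\phi(Z)\le\max(Z,\sqrt\delta)\log(e+D/\sqrt\delta),\qquad\E Z^2\le\|u\|^2+\delta .
\]
This proves (ii) for $L=1$. The general case follows by the dilation described above, which replaces $\delta$ by $\delta/L$. \qed

\end{document}
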